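\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{remarks}{Remarks}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title[Mixtures with unknown profiles]{A Cram\'er--Wold theorem for mixtures with unknown radial profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fraiman, Moreno and Ransford showed that mixtures of $m$ Gaussian distributions on $\RR^d$, or of $m$ $t$-distributions, are distinguished by their projections onto about $md^2$ predetermined lines. We prove that $O(md\sqrt{\log d}+d^2\log 2m)$ explicit lines suffice, even when each component is an elliptical distribution with its own unknown radial profile. The profiles range over an infinite-dimensional class containing all Gaussian scale mixtures. For this class the order of the bound is optimal when $m\le d$, and also when $d$ is fixed.

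We also find the best possible bound in the original theorem, under its original hypotheses: it is $m(d^2+d-2)/2+1$.
\end{abstract}

\keywords{Projection, identifiability, mixture, elliptical distribution, group algebra}

\makeatletter
\@namedef{subjclassname@2020}{\textup{2020} Mathematics Subject Classification}
\makeatother
\subjclass[2020]{60B11, 60E10}

\maketitle

\section{Introduction}

By the theorem of Cram\'er and Wold \cite{CW36}, a probability measure on $\RR^d$ can be recovered from the totality of its one-dimensional projections. Within a statistical model, one may hope to manage with finitely many lines, fixed in advance.

Fraiman, Moreno and Ransford \cite[Theorems~4.1 and~4.2]{FMR24} proved that this is so for mixtures of $m$ Gaussian distributions, and for mixtures of $m$ $t$-distributions. Any $(2m-1)(d^2+d-2)/2+1$ lines in a suitable general position will do. Their proof depends on the projected components belonging to a linearly independent family, so that a component can be cancelled only by an identical one.

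This article concerns mixtures of elliptical distributions whose radial profiles are unknown, and may differ from one component to the next. Such a model has infinitely many parameters, and its projected components are no longer linearly independent. We show that, for a large class of profiles, a finite set of lines still suffices. Moreover, when $m$ and $d$ are large, the number of lines is much smaller than $md^2$.

The article is organized as follows.

In Section~\ref{S:abstract}, after reviewing earlier work, we prove an abstract result, Theorem~\ref{T:abstract}. It bounds the number of lines on which a sum of elliptical signed measures can project to zero. Its hypothesis concerns each profile separately: the translated and dilated copies of that one profile must be linearly independent.

Section~\ref{S:free} verifies this hypothesis for what we call regular profiles. These include all signed Gaussian scale mixtures, and all measures whose Fourier transforms decay like $\exp(-|t|^\epsilon)$.

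Section~\ref{S:mixtures} contains the main result, Theorem~\ref{T:main}. It states that two mixtures of $m$ regular elliptical distributions are equal if their projections agree on an explicit set of at least
\[
100\bigl(md\sqrt{\log d}+d^2\log 2m\bigr)
\]
lines. Example~\ref{Ex:lower} shows that a constant multiple of $m+d^2\log 2m$ lines is necessary. In the same section we return to the setting of \cite{FMR24}, where the sharpness of the bound was discussed but not settled. We replace the factor $2m-1$ by $m$ (Theorem~\ref{T:sharp}), and show that the resulting number cannot be lowered for any $m,d\ge2$ (Example~\ref{Ex:sharp}).

Section~\ref{S:conclusion} records what remains open.

\section{A Cram\'er--Wold theorem for elliptical signed measures}\label{S:abstract}

\subsection{Introduction}

Throughout, $d\ge2$, logarithms are to base $2$, and
\[
D:=(d^2+d)/2,\qquad N:=8d^2.
\]
Signed measures are real and finite. If $\nu$ is a signed measure on $\RR^d$ and $x\in\RR^d\setminus\{0\}$, then $\nu_x$ denotes the image of $\nu$ under $y\mapsto x\cdot y$. It carries the same information as the projection of $\nu$ onto the line spanned by $x$.

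Following \cite{FMR24}, a set of at least $D$ vectors in $\RR^d$ is called a \emph{strong sm-uniqueness set} if no non-zero quadratic form vanishes at $D$ of them. The earlier results closest to ours are these.

\begin{itemize}
\item A strong sm-uniqueness set of $D$ vectors distinguishes single elliptical distributions (Fraiman \textit{et al} \cite{FMR23}). One of $(2m-1)(D-1)+1$ vectors distinguishes mixtures of $m$ Gaussian distributions, or of $m$ $t$-distributions \cite{FMR24}.

\item Multisets of $m$ points in $\RR^d$ are distinguished by any $m(d-1)+1$ directions in general position (R\'enyi \cite{Re52} for $d=2$; Holler \textit{et al} \cite{HSW24} and Dym \textit{et al} \cite[Theorem~4]{DWTLB25} in general). More than $(d-1)\lfloor\log 2m\rfloor$ directions are needed \cite[Theorem~5]{DWTLB25}.

\item Such multisets are distinguished by almost every choice of $O(d\log m\log\log m)$ directions (Matou\v{s}ek \textit{et al} \cite{MPS08} for $d=2$; Lester and S{\o}rensen \cite{LS26}, building on lemmas of Hair and Sahai, in general).

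\item Finite mixtures of elliptical distributions are identifiable for various parametric families of profiles (Holzmann \textit{et al} \cite{HMG06}).
\end{itemize}

In all the results on mixtures and multisets just listed, a component is described by finitely many parameters.

\subsection{Elliptical signed measures}

Let $G$ be the group of maps $y\mapsto a+by$ of $\RR$, where $a\in\RR$ and $b>0$. We write its elements as pairs, so that $(a,b)(a',b')=(a+ba',bb')$. The elements $(0,b)$ are the \emph{dilations}. Let $\cA:=\RR[G]$ be the algebra of finite formal linear combinations of elements of $G$. The group $G$ acts on signed measures on $\RR$ by taking images, and this action extends linearly to $\cA$. The Fourier transform of $(a,b)\phi$ is $e^{iat}\hat\phi(bt)$. We call $\phi$ \emph{free} if $\alpha\phi\ne0$ for every non-zero $\alpha\in\cA$.

A signed measure $\nu$ on $\RR^d$ is \emph{elliptical} if
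\[
\hat\nu(\xi)=e^{i\mu\cdot\xi}\,\hat\phi\bigl(\sqrt{\xi^T\Sigma\xi}\bigr)\quad(\xi\in\RR^d),
\]
where $\mu\in\RR^d$, the matrix $\Sigma$ is positive definite, and $\phi$ is a symmetric signed measure on $\RR$. By dilating $\phi$, we always arrange that $\det\Sigma=1$. We call $\mu$ the \emph{centre}, $\Sigma$ the \emph{shape} and $\phi$ the \emph{profile}. Distinct shapes are never proportional. Note that
\begin{equation}\label{E:proj}
\nu_x=\bigl(x\cdot\mu,\sqrt{x^T\Sigma x}\bigr)\phi.
\end{equation}

Next we describe our lines. Fix a prime $q$ with $d<q<2d$, and put
\[
x(\tau):=(\tau^{e_0},\dots,\tau^{e_{d-1}}),\qquad e_a:=2qa+(a^2\bmod q)<4d^2.
\]
These exponents are due to Erd\H{o}s and Tur\'an \cite{ET41}. The sum $e_a+e_b$ determines $a+b$, and also $a^2+b^2$ modulo the odd prime $q$, so it determines $\{a,b\}$. Consequently:
\begin{equation}\label{E:curve}
\parbox{0.8\textwidth}{if $A$ is a non-zero symmetric matrix, then $x(\tau)^TAx(\tau)$ is a non-zero polynomial in $\tau$ of degree less than $N$.}
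\end{equation}
A \emph{transcendental set} is a set $\{x(\tau_1),\dots,x(\tau_k)\}$, where $\tau_1,\dots,\tau_k$ are real numbers algebraically independent over $\QQ$. Almost every $(\tau_1,\dots,\tau_k)\in\RR^k$ has this property. By the Lindemann--Weierstrass theorem, an explicit choice is $e^{\sqrt2},e^{\sqrt3},e^{\sqrt5},\dots$, using the first $k$ primes.

The rest of this section is devoted to the following theorem.

\begin{theorem}\label{T:abstract}
Let $\nu=\nu_1+\dots+\nu_n$, where $n\ge1$ and $\nu_j$ is an elliptical signed measure with centre $\mu_j$, shape $\Sigma_j$ and profile $\phi_j$. Assume that the pairs $(\mu_j,\Sigma_j)$ are distinct and that each $\phi_j$ is free. Let $S$ be a finite set of non-zero vectors such that $\nu_x=0$ for all $x\in S$.
\begin{enumerate}[\normalfont(i)]
\item If $S$ is a transcendental set, $v\ge2$ is an integer and $R:=2^{v-1}$, then
\[
|S|\le n(R+d+1)+2vN\Bigl(1+\frac nR\Bigr)+D.
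\]
\item If $S$ is a strong sm-uniqueness set, then $|S|\le\binom n2(D-1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof has three steps. First we eliminate the profiles, which leaves a linear system over $\cA$. Then we show that values of polynomials at algebraically independent points rarely coincide up to factors from a fixed field. Finally we construct a field, of transcendence degree at most $nR$, over which the linear system forces many such coincidences.
\end{remark}

\subsection{Eliminating the profiles}

Order $G$ lexicographically, comparing $b$ first and then $a$. This order is invariant under left and right multiplication. The \emph{top} of a non-zero $\alpha\in\cA$ is the largest element of $G$ occurring in it. The top of a product is the product of the tops, so $\cA$ has no zero-divisors.

We use a theorem of Tamari \cite{Ta54} (see also the appendix to \cite{Ba19}): if the group algebra of an amenable group over a field has no zero-divisors, then any two non-zero elements have a non-zero common left multiple and a non-zero common right multiple. Such an algebra therefore has a division ring of fractions, in which any finite set of elements has a common denominator on the left, and also one on the right. As $G$ is solvable, this applies to $\cA$, and to $\RR[H]$ for every subgroup $H$ of $G$.

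In the setting of Theorem~\ref{T:abstract}, write
\[
b_j(x):=\sqrt{x^T\Sigma_jx},\qquad g_j(x):=\bigl(x\cdot\mu_j,\,b_j(x)\bigr)\in G.
\]

\begin{lemma}\label{L:kernel}
There exist $c_1,\dots,c_n\in\cA$, not all zero, such that
\begin{equation}\label{E:kernel}
\sum_{j=1}^n g_j(x)c_j=0\quad(x\in S).
\end{equation}
\end{lemma}

\begin{proof}
If not, then the columns of the matrix $(g_j(x))_{x,j}$ are right linearly independent over the division ring of fractions of $\cA$, so the matrix has a left inverse over that ring. Clearing denominators in the first row of this inverse, we obtain $\alpha_x\in\cA$ such that $\sum_x\alpha_xg_j(x)$ is a non-zero element $\alpha$ for $j=1$, and is zero for $j>1$. By \eqref{E:proj}, we then have $\alpha\phi_1=\sum_x\alpha_x\nu_x=0$. This is impossible, since $\phi_1$ is free.
\end{proof}

\begin{lemma}\label{L:tie}
Let $J$ be a non-empty set of indices and, for $j\in J$, let $c_j$ be a non-zero element of $\cA$ with top $(r_j,\beta_j)$. For $j<j'$ in $J$, define
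\[
Q_{jj'}(x):=
\begin{cases}
x^T(\beta_j^2\Sigma_j-\beta_{j'}^2\Sigma_{j'})x, &\text{if }\Sigma_j\ne\Sigma_{j'},\\
\bigl(x\cdot(\mu_j-\mu_{j'})\bigr)^2-(r_j-r_{j'})^2\,x^T\Sigma_jx, &\text{if }\Sigma_j=\Sigma_{j'}.
\end{cases}
\]
These quadratic forms are non-zero. If $x\ne0$ and $\sum_{j\in J}g_j(x)c_j=0$, then one of them vanishes at $x$.
\end{lemma}

\begin{proof}
In the first case the form is non-zero because the shapes are not proportional. In the second case $\mu_j\ne\mu_{j'}$, so it is the difference of a form of rank $1$ and a form of rank $0$ or $d$.

The top of $g_j(x)c_j$ is $(x\cdot\mu_j+r_jb_j(x),\,\beta_jb_j(x))$. If the sum vanishes, then two of these tops coincide. Comparing second coordinates in the first case, and first coordinates in the second, gives $Q_{jj'}(x)=0$.
\end{proof}

\subsection{Counting coincidences}

The \emph{defect} of a partition of a finite set $V$ is $|V|$ minus the number of blocks. The strategy of recording the coincidences in each direction, and showing that algebraically independent directions cannot support too many, goes back to \cite{MPS08}. The arguments of \cite{MPS08,LS26} use spanning trees. Ours uses field automorphisms and counts the zeros of a determinant.

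\begin{lemma}\label{L:count}
Let $F$ be a countable subfield of $\CC$, and let $(\tau_l)_{l\in I}$ be a finite family of complex numbers, algebraically independent over $F$. Let $(p_j)_{j\in V}$ be a finite non-empty family of pairwise non-proportional complex polynomials of degree less than $N$, none of which vanishes at any $\tau_l$. Let $v\ge2$ be an integer. For each $l\in I$, let $\Pi_l$ be a partition of $V$, of defect at most $2^{v-1}$, such that $p_j(\tau_l)/p_{j'}(\tau_l)\in F$ whenever $j,j'$ lie in the same block. Then:
\begin{enumerate}[\normalfont(a)]
\item there exists $j\in V$ such that $\{j\}$ is a block of $\Pi_l$ for all but at most $2vN$ indices $l$;
\item the sum of the defects of the $\Pi_l$ is at most $2vN|V|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Deleting an element of $V$ lowers the defect of a partition by one, unless that element forms a block, in which case the defect is unchanged. So (b) follows from (a) by induction on $|V|$.

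To prove (a), let $V_l$ be the union of the blocks of $\Pi_l$ having at least two elements. Then $|V_l|\le2^v$. Suppose, for a contradiction, that
\begin{equation}\label{E:cover}
\text{every $j\in V$ lies in at least $2vN$ of the sets $V_l$.}
\end{equation}
Multiply vectors coordinatewise, and let $A_l\subset\CC^V$ be the algebra of vectors that are constant on each block of $\Pi_l$.

\emph{Step 1: conjugate polynomials.} Choose $z\in\CC$ transcendental over the field generated by $F$, the $\tau_l$ and the coefficients of the $p_j$. An isomorphism between countable subfields of $\CC$ extends to an automorphism of $\CC$. Hence, for each $i\in I$, there is an automorphism $\sigma_i$ of $\CC$ that fixes $F$ pointwise, fixes $\tau_l$ for $l\ne i$, and sends $z$ to $\tau_i$. Let it act on polynomials through their coefficients, and put
\[
h_i:=(\sigma_ip_j/p_j)_{j\in V}\in\CC(\tau)^V.
\]
Let $j\ne j'$ lie in one block of $\Pi_l$. Set $\gamma:=p_j(\tau_l)/p_{j'}(\tau_l)\in F$ and $f:=p_j-\gamma p_{j'}$. Then $f$ is a non-zero polynomial with $f(\tau_l)=0$. The $j$-th and $j'$-th coordinates of $h_i(\tau_l)$ differ by $(\sigma_if)(\tau_l)/p_j(\tau_l)$. The numerator equals $\sigma_i(f(\tau_l))=0$ if $i\ne l$, and equals $\sigma_i(f(z))\ne0$ if $i=l$. Thus:
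\begin{equation}\label{E:h}
\text{$h_i(\tau_l)\in A_l$ for $i\ne l$, and $h_l(\tau_l)$ is injective on each block of $\Pi_l$.}
\end{equation}

\emph{Step 2: a determinant.} For $t\ge0$, let $\rho_t$ be the dimension over $\CC(\tau)$ of the span of the monomials of degree at most $t$ in the $h_i$. Choose a basis $\cB_t$ consisting of such monomials. Choose also a set $U_t\subset V$ of size $\rho_t$ such that the matrix $M_t:=(g_j)_{j\in U_t,\,g\in\cB_t}$ is invertible over $\CC(\tau)$.

After row $j$ is multiplied by $p_j^t$, the entries of $M_t$ are polynomials of degree at most $t(N-1)$. The determinant is then a non-zero polynomial of degree at most $t(N-1)\rho_t$, and its order of vanishing at $\tau_l$ is at least the corank of $M_t(\tau_l)$. Let $w_{t,l}$ be this corank plus the number of monomials in $\cB_t$ that involve $h_l$. Each monomial involves at most $t$ of the $h_l$, so
\begin{equation}\label{E:budget}
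\sum_{l\in I}w_{t,l}\le tN\rho_t.
\end{equation}

\emph{Step 3: growth of $\rho_t$.} Let $L_{t,l}\subset\CC^V$ be the span of the values at $\tau_l$ of all monomials of degree at most $t$. Rank cannot increase under evaluation, so $\dim L_{t,l}\le\rho_t$. Let $B_{t,l}$ be the span of the values at $\tau_l$ of those monomials in $\cB_t$ that do not involve $h_l$. By \eqref{E:h}, we have $B_{t,l}\subset L_{t,l}\cap A_l$. By the definition of $w_{t,l}$, the restriction of $B_{t,l}$ to $U_t$ has codimension at most $w_{t,l}$ in $\CC^{U_t}$. This has two consequences:
\[
\dim\bigl((L_{t,l}+A_l)/A_l\bigr)\le w_{t,l},
\qquad
\dim\bigl(B_{t,l}|_{V_l}\bigr)\ge|U_t\cap V_l|-w_{t,l}.
\]
Multiplication by $h_l(\tau_l)$ maps $B_{t,l}$ into $L_{t+1,l}$. By \eqref{E:h}, a vector of $B_{t,l}$ is mapped into $A_l$ if and only if it vanishes on $V_l$. Therefore
\begin{equation}\label{E:step}
|U_t\cap V_l|-w_{t,l}\le\dim\bigl(B_{t,l}|_{V_l}\bigr)\le w_{t+1,l}.
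\end{equation}
Summing over $l$, and using \eqref{E:cover} and \eqref{E:budget}, we get
\[
(2v-t)\rho_t\le(t+1)\rho_{t+1}\quad(t\ge0).
\]
Also, $B_{0,l}$ consists of the constant vectors, so \eqref{E:step} gives $w_{1,l}\ge1$ whenever $V_l\ne\emptyset$. Hence
\[
2vN|V|\le\sum_l|V_l|\le2^v\sum_lw_{1,l}\le2^vN\rho_1.
\]
It follows by induction that $\rho_t\ge\binom{2v}{t}2^{-v}|V|$ for $1\le t\le v$. Since $\binom{2v}{v}>2^v$, we obtain $\rho_v>|V|$, which is absurd.
\end{proof}

\subsection{Proof of Theorem~\ref{T:abstract}}

Take $c_1,\dots,c_n$ as in Lemma~\ref{L:kernel}. From now on we use only \eqref{E:kernel}. The bounds to be proved increase with $n$, so we may discard indices and assume that every $c_j$ is non-zero.

\begin{proof}[Proof of part \textup{(ii)}]
By Lemma~\ref{L:tie}, the set $S$ is covered by the zero sets of $\binom n2$ non-zero quadratic forms. Each contains at most $D-1$ vectors of $S$.
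\end{proof}

\begin{proof}[Proof of part \textup{(i)}]
Write $S=\{x_1,\dots,x_k\}$, where $x_l=x(\tau_l)$. Let $V$ be the set of distinct shapes among $\Sigma_1,\dots,\Sigma_n$, and put $p_\Sigma(\tau):=x(\tau)^T\Sigma x(\tau)$ for $\Sigma\in V$. These polynomials are positive on $\RR$. By \eqref{E:curve}, they are pairwise non-proportional and have degree less than $N$.

\emph{Step 1: a chain of groups.} Regard the multiplicative group $(0,\infty)$ as a vector space over $\QQ$, and let $\Gamma$ be a subspace. The quotient $(0,\infty)/\Gamma$ is torsion-free and abelian, so we may give it an invariant total order. For non-zero $\alpha\in\cA$, let $\deg_\Gamma\alpha$ be the largest coset $b\Gamma$ such that some $(a,b)$ occurs in $\alpha$. Let $\cA_\Gamma$ be the group algebra of $\{(a,b)\in G:b\in\Gamma\}$, and set
\[
\cM_\Gamma:=\cA_\Gamma c_1+\dots+\cA_\Gamma c_n.
\]
Since $\cA$ has no zero-divisors, left multiplication by a non-zero element of $\cA_\Gamma$ preserves $\deg_\Gamma$. So non-zero elements of $\cM_\Gamma$ with distinct degrees are left linearly independent over $\cA_\Gamma$. On the other hand, any $n+1$ elements of $\cA_\Gamma^n$ are left linearly dependent, as one sees by passing to the division ring of fractions and clearing denominators. The same is then true in $\cM_\Gamma$. Thus $\deg_\Gamma$ takes at most $n$ values on $\cM_\Gamma\setminus\{0\}$.

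Let $\Gamma'$ be the subspace spanned by $\Gamma$ and these cosets. Define $\Gamma_0:=\{1\}$ and $\Gamma_{r+1}:=\Gamma_r'$. Then $\dim_\QQ\Gamma_R\le nR$.

\emph{Step 2: blocks merge or cancel.} Let $\Pi_{l,r}$ be the partition of $V$ in which $\Sigma$ and $\Sigma'$ share a block if and only if $p_\Sigma(\tau_l)/p_{\Sigma'}(\tau_l)\in\Gamma_r$. It becomes coarser as $r$ increases. For $C\subset V$, put
\[
s_{l,C}:=\sum_{j:\,\Sigma_j\in C}g_j(x_l)c_j.
\]
We claim that
\begin{equation}\label{E:claim}
\text{if $\Pi_{l,r}=\Pi_{l,r+1}$, then $s_{l,C}=0$ for every block $C$ of $\Pi_{l,r}$.}
\end{equation}
For each block $C$, let $b_C$ be one of the numbers $b_j(x_l)$ with $\Sigma_j\in C$. As $\Gamma_r$ is closed under square roots, all these numbers lie in $b_C\Gamma_r$. Hence $s_{l,C}=(0,b_C)u_C$ with $u_C\in\cM_{\Gamma_r}$. By \eqref{E:kernel}, the $s_{l,C}$ sum to zero. If they are not all zero, then two non-zero ones have the same degree, that is,
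\[
b_C\deg_{\Gamma_r}u_C=b_{C'}\deg_{\Gamma_r}u_{C'}
\]
for distinct blocks $C,C'$. Then $b_C/b_{C'}\in\Gamma_{r+1}$, so $C$ and $C'$ merge in $\Pi_{l,r+1}$. This proves \eqref{E:claim}.

\emph{Step 3: the count.} The field $F:=\QQ(\Gamma_R)$ is countable and has transcendence degree at most $nR$. So there is a set $I$ of at least $k-nR$ indices such that $(\tau_l)_{l\in I}$ is algebraically independent over $F$. Let $I_1$ consist of those $l\in I$ for which $\Pi_{l,R}$ has defect at least $R$, and let $I_2:=I\setminus I_1$.

For $l\in I_1$, refine $\Pi_{l,R}$ to a partition of defect exactly $R$. Lemma~\ref{L:count}(b) gives
\[
R|I_1|\le2vNn.
\]

For $l\in I_2$, the defects of $\Pi_{l,0},\dots,\Pi_{l,R}$ all lie in $\{0,\dots,R-1\}$, so two consecutive partitions are equal. By \eqref{E:claim}, $s_{l,C}=0$ for each block $C$ of that partition, and hence for each block of the coarser partition $\Pi_{l,R}$. Lemma~\ref{L:count}(a) now provides a shape $\Sigma$ such that $s_{l,\{\Sigma\}}=0$ for all but at most $2vN$ indices $l\in I_2$.

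Apply Lemma~\ref{L:tie} with $J:=\{j:\Sigma_j=\Sigma\}$. Only forms of the second kind arise. Their coefficients lie in the field generated by the entries of $\Sigma$, the entries of the $\mu_j$ and the numbers $r_j$, which has transcendence degree at most $D+n(d+1)$. By \eqref{E:curve}, each $\tau_l$ with $s_{l,\{\Sigma\}}=0$ is algebraic over this field. Therefore
\[
|I_2|\le2vN+D+n(d+1).
\]
Since $k\le nR+|I_1|+|I_2|$, the result follows.
\end{proof}

\section{Linear independence of translates and dilates}\label{S:free}

\subsection{Introduction}

Not every measure is free. The uniform distribution on an interval is the average of two affine copies of itself. More generally, every solution of a refinement equation fails to be free. The link between such equations and the group algebra of $G$ is discussed in \cite{LPR17}. Daubechies and Lagarias \cite{DL91} showed that compactly supported solutions of the classical refinement equations have limited smoothness, and Lemma~\ref{L:decay} below is in the same spirit.

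We call a signed measure $\phi$ on $\RR$ \emph{regular} if it is a sum $\phi'+\phi''$ of signed measures such that
\begin{equation}\label{E:regular}
\hat{\phi'}(t)=\int_{(0,\infty)}e^{-ut^2/2}\,d\omega(u)
\quad\text{and}\quad
\hat{\phi''}(t)=O\bigl(\exp(-|t|^\epsilon)\bigr),
\end{equation}
for some signed measure $\omega$ and some $\epsilon>0$. The regular measures are absolutely continuous, and they form a vector space invariant under dilations.

\begin{theorem}\label{T:free}
Every non-zero regular signed measure on $\RR$ is free.
\end{theorem}

\subsection{Measures with rapidly decaying Fourier transforms}

We need Nazarov's form of Tur\'an's lemma \cite{Na94}. It provides an absolute constant $C_0\ge1$ with the following property. If $p(t)=\sum_{j=1}^r\lambda_je^{ia_jt}$ with $a_j$ real, and if $E$ is a subset of positive measure of a bounded interval $J$, then
\[
\sup_J|p|\le(C_0|J|/|E|)^{r-1}\sup_E|p|.
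\]

\begin{lemma}\label{L:decay}
If $\phi\ne0$ and $\hat\phi(t)=O(\exp(-|t|^\epsilon))$ for some $\epsilon>0$, then $\phi$ is free.
\end{lemma}

\begin{proof}
Suppose that $\alpha\phi=0$ with $\alpha\ne0$. Take Fourier transforms, group the terms by dilation factor, and rescale $t$ so that the smallest factor is $1$. We obtain
\begin{equation}\label{E:refine}
p(t)\hat\phi(t)=\sum_{b\in B}p_b(t)\hat\phi(bt)\quad(t\in\RR),
\end{equation}
where $B\subset(1,\infty)$ is finite, and $p$ and the $p_b$ are finite exponential sums with real frequencies, with $p\not\equiv0$. The zeros of $p$ are isolated and $\phi\ne0$, so $B$ is non-empty.

Fix $T>0$ and let $J:=[T,2T]$. The mean of $|p(\beta t)|^2$ over $t\in J$ is a positive continuous function of $\beta\ge1$, with a positive limit as $\beta\to\infty$. So $\sup_{t\in J}|p(\beta t)|$ is bounded below uniformly in $\beta\ge1$. If $p$ has $r$ terms, then Nazarov's inequality gives
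\[
\bigl|\{t\in J:|p(\beta t)|<\eta\}\bigr|\le C_1\eta^{1/r}\quad(\beta\ge1,\ \eta>0),
\]
with $C_1$ independent of $\beta$ and $\eta$.

Let $B_s$ be the set of products of $s$ elements of $B$, with repetitions allowed. As $\sum_s|B|^se^{-s^2/r}<\infty$, the Borel--Cantelli lemma shows that, for almost every $t\in J$, there exists $c>0$ such that $|p(\beta t)|\ge ce^{-s^2}$ for all $s\ge0$ and all $\beta\in B_s$. Fix such a $t$. The $p_b$ are bounded, so iterating \eqref{E:refine} $s$ times gives
\[
|\hat\phi(t)|\le C_2^{\,s}e^{s^3}\max_{\beta\in B_s}|\hat\phi(\beta t)|
\le C_3C_2^{\,s}\exp\bigl(s^3-(\min B)^{s\epsilon}t^\epsilon\bigr),
\]
with $C_2,C_3$ independent of $s$. Letting $s\to\infty$, we get $\hat\phi(t)=0$. By continuity, $\hat\phi=0$ on $[0,\infty)$. As $\phi$ is real, this forces $\phi=0$, a contradiction.
\end{proof}

\subsection{Regular measures}

The general case reduces to the previous one by complex analysis.

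\begin{proof}[Proof of Theorem~\ref{T:free}]
Let $\phi=\phi'+\phi''\ne0$ be as in \eqref{E:regular}, and suppose that $\alpha\phi=0$ with $\alpha\ne0$. Write $\alpha=\sum_a(a,1)\beta_a$, a finite sum in which each $\beta_a$ is a non-zero linear combination of dilations. Multiplying on the left by a translation, we may assume that the largest $a$ is $0$. Put $\psi:=\beta_0\phi$.

We first show that $\psi\ne0$. If $\beta_0=\sum_b\lambda_b(0,b)$, then, for either sign,
\[
\int_{\pm y>0}|y|^{is}\,d\psi(y)=\Bigl(\sum_b\lambda_bb^{is}\Bigr)\int_{\pm y>0}|y|^{is}\,d\phi(y)\quad(s\in\RR).
\]
The first factor on the right has isolated zeros. So, if $\psi=0$, then $\phi$ vanishes on both open half-lines, by uniqueness of the Mellin transform. As $\phi$ has no atom at $0$, this would give $\phi=0$.

We next show that $\psi$ satisfies the decay hypothesis of Lemma~\ref{L:decay}. Let $f_a$ be the Fourier transform of $\beta_a\phi'$. It is real and even on $\RR$. By \eqref{E:regular}, it extends to a bounded continuous function on the sector $|\arg t|\le\pi/4$, holomorphic in the interior. Since every $a$ is at most $0$, the function
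\[
\Phi(t):=\sum_ae^{iat}f_a(t)
\]
is bounded on $-\pi/4\le\arg t\le0$. On the positive axis it is the Fourier transform of $\alpha\phi'=-\alpha\phi''$, so it is $O(\exp(-t^\delta))$ there, for some $\delta\in(0,1)$. The function $\Phi(t)\exp(-i(e^{i\pi/4}t)^\delta)$ has modulus
\[
|\Phi(t)|\exp\bigl(|t|^\delta\sin(\delta(\arg t+\pi/4))\bigr).
\]
It is bounded on both edges of the sector $-\pi/4\le\arg t\le0$, and hence throughout that sector by the Phragm\'en--Lindel\"of principle. Thus $\Phi(t)=O(\exp(-c|t|^\delta))$ on the ray $\arg t=-\pi/8$, for some $c>0$.

On this ray the terms of $\Phi$ with $a<0$ decay exponentially, so $f_0$ obeys the same estimate as $\Phi$. By reflection, it also does so on the ray $\arg t=\pi/8$. Applying the Phragm\'en--Lindel\"of principle to $f_0(t)\exp(ct^\delta)$ between these two rays, we get $f_0(t)=O(\exp(-c|t|^\delta))$ on $\RR$. As $\hat\psi=f_0+\hat{\beta_0\phi''}$, Lemma~\ref{L:decay} applies, and $\psi$ is free.

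However, by Tamari's theorem there are non-zero $\alpha',\beta'\in\cA$ such that $\alpha'\beta_0=\beta'\alpha$. Then $\alpha'\psi=\beta'\alpha\phi=0$, a contradiction.
\end{proof}

\section{Elliptical mixtures}\label{S:mixtures}

\subsection{Introduction}

A \emph{regular elliptical distribution} is an elliptical probability measure on $\RR^d$ whose profile is regular. No moment condition is imposed. The class contains:
\begin{itemize}
\item every Gaussian scale mixture $\int\cN(\mu,u\Sigma)\,d\omega(u)$, where $\omega$ is an arbitrary probability measure on $(0,\infty)$. This covers the Gaussian distributions, the $t$-distributions with any positive number of degrees of freedom, and the elliptical Laplace and stable distributions;
\item every elliptical distribution with characteristic function $O(\exp(-\|\xi\|^\epsilon))$ for some $\epsilon>0$. This covers the convolution of an arbitrary elliptical distribution with any Gaussian of the same shape.
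\end{itemize}
In particular, the class is weakly dense in the set of all elliptical distributions.

\subsection{A Cram\'er--Wold theorem for mixtures with unknown profiles}

Here is our main result.

\begin{theorem}\label{T:main}
Let $P$ and $Q$ be mixtures of at most $m$ regular elliptical distributions on $\RR^d$, with arbitrary weights, centres, shapes and regular profiles. Let $S$ be either
\begin{enumerate}[\normalfont(i)]
\item a transcendental set with $|S|\ge100\bigl(md\sqrt{\log d}+d^2\log 2m\bigr)$, or
\item a strong sm-uniqueness set with $|S|\ge m(2m-1)(D-1)+1$.
\end{enumerate}
If $P_x=Q_x$ for all $x\in S$, then $P=Q$. More precisely, for each pair $(\mu,\Sigma)$, the weighted sum of the components with centre $\mu$ and shape $\Sigma$ is the same for $P$ as for $Q$.
\end{theorem}

\begin{remarks}
(i) The lines do not depend on $P$ and $Q$, and in particular they do not depend on the profiles.

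(ii) The bound in (i) is $o(md^2)$ as $\min(m,d)\to\infty$. We have not tried to optimize the constant $100$.

(iii) If $m\le d$, then $m\sqrt{\log d}\le2d\log 2m$, as one sees by considering the cases $m\le\sqrt d$ and $m>\sqrt d$. So the bound in (i) is $O(d^2\log 2m)$ when $m\le d$. It is $O(m)$ when $d$ is fixed. By Example~\ref{Ex:lower}, no choice of lines achieves a smaller order in either case.
\end{remarks}

\begin{proof}[Proof of Theorem~\ref{T:main}]
We may assume that $S$ is finite. In $P-Q$, collect the terms having the same centre and shape, and discard the groups that sum to zero. If the conclusion fails, then there remain $n$ non-zero elliptical signed measures, where $1\le n\le2m$. Their profiles are regular, hence free by Theorem~\ref{T:free}. So Theorem~\ref{T:abstract} applies. In case (ii), it gives $|S|\le m(2m-1)(D-1)$, a contradiction.

In case (i), it gives
\[
|S|\le2m(R+d+1)+16vd^2+16vd^2\,\frac{2m}{R}+D
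\]
for every $R=2^{v-1}\ge2$. Put $\lambda:=\sqrt{\log d}\in[1,d]$, and let $R$ be the least power of $2$ with $R\ge\min(2m,4d\lambda)$. Then
\[
R\le8d\lambda,\qquad v\le\log 8m\le3\log 2m,\qquad v\le\log(16d^2)\le6\lambda^2.
\]
The first term is therefore at most $19md\lambda$, the second at most $48d^2\log 2m$, and the fourth at most $d^2$. The third is at most $48d^2\log 2m$ if $R\ge2m$, and at most $48md\lambda$ if $R\ge4d\lambda$. Hence $|S|\le67md\lambda+97d^2\log 2m$, again a contradiction.
\end{proof}

\subsection{The sharp bound for Gaussian mixtures and $t$-mixtures}

We now return to the hypotheses of \cite[Theorems~4.1 and~4.2]{FMR24}. As in that paper, we use two known facts. First, the univariate Gaussian distributions are linearly independent \cite[Proposition~2]{YS68}, and so are the univariate $t$-distributions with positive integer degrees of freedom \cite[Section~3, Example~1]{HMG06}. Second, two distinct elliptical distributions have equal projections for at most $D-1$ vectors of a strong sm-uniqueness set \cite[Theorems~1 and~2]{FMR23}.

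The improvement comes from keeping track of signs, as in the counting argument for point sets in \cite{Re52,He56,DWTLB25}. The main point is that the resulting number is exact, which is shown in Example~\ref{Ex:sharp}.

\begin{theorem}\label{T:sharp}
Let $P$ and $Q$ both be mixtures of at most $m$ Gaussian distributions on $\RR^d$, or both be mixtures of at most $m$ $t$-distributions with integer degrees of freedom. Let $S$ be a strong sm-uniqueness set with $|S|\ge m(D-1)+1$. If $P_x=Q_x$ for all $x\in S$, then $P=Q$.
\end{theorem}

\begin{proof}
Suppose that $P\ne Q$. Write $P-Q=\sum_j\lambda_jP_j$, with distinct components $P_j$ and non-zero coefficients $\lambda_j$. At most $m$ coefficients are negative. As the coefficients sum to zero, we may assume that $\lambda_1>0$.

Let $x\in S$. By linear independence, the $\lambda_j$ for which $(P_j)_x=(P_1)_x$ sum to zero. So $(P_j)_x=(P_1)_x$ for some $j$ with $\lambda_j<0$. Each such $j$ accounts for at most $D-1$ vectors $x$. Hence $|S|\le m(D-1)$, contrary to hypothesis.
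\end{proof}

\subsection{Two examples}

In both examples, $P-Q$ is a non-trivial linear combination of centred Gaussians with distinct covariance matrices. Such a combination is non-zero, because on almost every line the projected variances are distinct.

The first example shows that Theorem~\ref{T:sharp} is optimal. It transfers the regular polygon used in \cite{He56} and \cite[Example~4.7]{FMR24} from the means to the covariances. The case $m=d=2$ was already treated in \cite[Example~4.6]{FMR24}.

\begin{example}\label{Ex:sharp}
For all $m,d\ge2$, there exist a strong sm-uniqueness set $S\subset\RR^d$ with $|S|=m(D-1)$ and distinct mixtures $P,Q$ of $m$ Gaussian distributions such that $P_x=Q_x$ for all $x\in S$. The same holds for $t$-distributions.
\end{example}

\begin{proof}
Let $\theta_h:=(h+\frac12)\pi/m$ for $0\le h<m$, and choose $\eta\in(0,1)$ such that $\eta|\cot\theta_h|<1$ for all $h$. Put
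\[
A(x):=x_1^2-x_2^2-\dots-x_d^2,\qquad B(x):=\eta x_1^2,
\]
and define distinct positive-definite matrices $\Lambda_j$, for $j\in\ZZ/2m\ZZ$, by
\[
x^T\Lambda_jx=3\|x\|^2+A(x)\cos(j\pi/m)+B(x)\sin(j\pi/m).
\]
Let $P$ and $Q$ be the averages of $\cN(0,\Lambda_j)$ over even and odd $j$ respectively.

The numbers $\kappa_h:=(1-\eta\cot\theta_h)^{1/2}$ are positive and distinct. Let
\[
Z_h:=\{(1,\kappa_hu):u\in\RR^{d-1},\ \|u\|=1\}.
\]
If $x\in Z_h$, then $(A(x),B(x))=s(\cos\theta_h,\sin\theta_h)$ with $s=\eta/\sin\theta_h$, so
\[
x^T\Lambda_jx=3\|x\|^2+s\cos(\theta_h-j\pi/m).
\]
This is unchanged by the substitution $j\mapsto2h+1-j$, which reverses parity. Hence $P_x=Q_x$ on every $Z_h$. The same argument applies to $t$-distributions with scale matrices $\Lambda_j$ and a common number of degrees of freedom.

It remains to choose $D-1$ points on each $Z_h$ so as to obtain a strong sm-uniqueness set. If $d=2$, take all $2m$ points $(1,\pm\kappa_h)$. They are pairwise non-proportional, and a non-zero binary quadratic form vanishes on at most two lines.

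If $d\ge3$, choose the points independently and uniformly on the spheres $Z_h$. The quadratic forms vanishing on $Z_h$ are exactly the multiples of $A-B\cot\theta_h$. So the evaluation functionals at points of $Z_h$ span a hyperplane in the $D$-dimensional dual of the space of quadratic forms, and these hyperplanes are distinct for distinct $h$.

Consider any $D$ of the random points, lying on $Z_{h_1},\dots,Z_{h_D}$, say. The $h_i$ are not all equal. Hence, for each $r\le D$, any $r$ of the corresponding $D$ sets of functionals together span a space of dimension at least $r$. By Rado's theorem \cite{Ra42}, this condition guarantees a linearly independent choice of one functional from each set. The determinant of the $D$ evaluation functionals is thus a real-analytic function on the connected manifold $Z_{h_1}\times\dots\times Z_{h_D}$ that is not identically zero. It is therefore almost surely non-zero. There are finitely many choices of $D$ points, so the random set is almost surely a strong sm-uniqueness set.
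\end{proof}

The second example gives a lower bound valid for every choice of lines. Its logarithmic part is the classical cube construction (see \cite{MPS08} and \cite[Theorem~5]{DWTLB25}), applied to covariances. Its linear part uses the freedom in the profiles.

\begin{example}\label{Ex:lower}
Let $S$ be a non-empty set of non-zero vectors in $\RR^d$ with
\[
|S|\le\max\bigl\{m-1,\ (D-1)\lfloor\log 2m\rfloor\bigr\}.
\]
Then there exist distinct mixtures $P,Q$ of at most $m$ regular elliptical distributions such that $P_x=Q_x$ for all $x\in S$.
\end{example}

\begin{proof}
Suppose first that $|S|\le(D-1)s$, where $s:=\lfloor\log 2m\rfloor$. Split $S$ into sets $S_1,\dots,S_s$ of size at most $D-1$, and choose non-zero symmetric matrices $A_i$ with $x^TA_ix=0$ on $S_i$. After rescaling the $A_i$, the matrices
\[
\Lambda_E:=\mathrm{Id}+\sum_{i\in E}A_i\quad(E\subset\{1,\dots,s\})
\]
are distinct and positive definite. Let $P$ and $Q$ be the averages of $\cN(0,\Lambda_E)$ over the sets $E$ of even and odd size respectively. Each has $2^{s-1}\le m$ components. If $x\in S_i$, then adding $i$ to $E$ or removing it leaves $x^T\Lambda_Ex$ unchanged, so $P_x=Q_x$.

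Suppose now that $|S|\le m-1$. Choose distinct shapes $\Sigma_1,\dots,\Sigma_m$, and put $g_j(x):=(0,\sqrt{x^T\Sigma_jx})$. The linear combinations of dilations form a commutative integral domain, and the matrix $(g_j(x))_{x,j}$ has more columns than rows. So there are elements $c_j=\sum_bc_{j,b}(0,b)$, not all zero, with $\sum_jg_j(x)c_j=0$ for all $x\in S$. By \eqref{E:proj}, the measure
\[
\nu:=\sum_{j,b}c_{j,b}\,\cN(0,b^2\Sigma_j)
\]
satisfies $\nu_x=0$ for all $x\in S$. In particular, it has total mass zero. Let $P$ and $Q$ be the normalized sums of the terms with positive and with negative coefficients respectively. Then $P_x=Q_x$ on $S$. Grouping the terms by $j$ exhibits each of $P,Q$ as a mixture of at most $m$ Gaussian scale mixtures.
\end{proof}

\section{Concluding remarks}\label{S:conclusion}

For Gaussian mixtures and $t$-mixtures, the size at which every strong sm-uniqueness set works is now known exactly. For mixtures of regular elliptical distributions, the least possible number of lines lies between constant multiples of
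\[
m+d^2\log 2m\qquad\text{and}\qquad md\sqrt{\log d}+d^2\log 2m.
\]
We have not closed the gap that remains when $d$ is large and $m$ is much larger than $d$. Nor do we claim that the bound in Theorem~\ref{T:main}(ii) is sharp.

Regularity enters only through Theorem~\ref{T:free}. Thus Theorem~\ref{T:main} holds for profiles in any dilation-invariant vector space of signed measures whose non-zero members are free. The method does not cover profiles that satisfy a refinement equation, such as that of the uniform distribution on a sphere in $\RR^3$.

\end{document}
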